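\documentclass{llncs}
\usepackage{amssymb,amsmath,bm,framed}

\def\F{\mathcal{F}}
\def\R{\mathcal{R}}
\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}

\begin{document}
\title{The Rademacher complexity of tensor machines by expanding one square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tensor machines by one square}
\institute{}
\maketitle

\begin{abstract}
Yang and Gittens bounded the Rademacher complexity of Tensor Machines using a theorem on the spectral norm of random tensors. We derive their bound by expanding one square and taking its mean. The proof invokes no outside result. Its conclusion is stronger: it does not depend on the dimension, and in the worst case it is within a factor $\sqrt3$ of the truth for all values of the parameters. The original statement needs one correction. It places no constraint on the intercept, and a free intercept makes the complexity infinite. We prove the bound for every fixed or bounded intercept, which covers all cases where the complexity is finite.
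\end{abstract}

\section{Introduction}

A Tensor Machine is a polynomial predictor built from a few products of linear forms. Yang and Gittens~\cite{YG15} introduced these models as a compact alternative to random polynomial features. Their main theorem concerns machines of degree $q$ and rank $r$ on $\reals^d$, with factors of norm at most $B$ and inputs of norm at most $B_\x$. It bounds the Rademacher complexity of this class on $n$ points by
\begin{equation}
\label{eqn:yg}
\frac{c\,r\,(1+8BB_\x)^q\,q^2\,(\sqrt{qd\ln d}+\sqrt d)}{\sqrt n},
\end{equation}
where $c$ is a constant.

The quantity being bounded is the mean of a supremum over a nonconvex family. The usual approach turns the supremum into the norm of a random tensor, and then estimates the mean of that norm.

\begin{framed}
\centerline{\textbf{Estimating a norm vs averaging a polynomial}}
\noindent Is there one quadratic polynomial in the random signs that dominates their correlation with every Tensor Machine, and whose mean already gives~\eqref{eqn:yg}?
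\end{framed}

There is, and it comes from the fact that the squared distance between two tensors is nonnegative. Its mean can be read off from its constant and diagonal terms. The resulting bound, Theorem~\ref{thm:main}, removes from~\eqref{eqn:yg} the dimension, the polynomial factors in $q$, and the $8$ in the base of the exponential.

\section{Prior Work}

The proof in~\cite{YG15} reduces to rank-one machines by subadditivity of Rademacher complexity, and passes to the spectral norm of a signed sum of tensors. A theorem of Nguyen, Drineas and Tran~\cite{NDT15} is used to bound that norm through the lengths of the tensor's fibers. These lengths are bounded through the largest entry, the largest entry through the Frobenius norm, and the mean Frobenius norm through Jensen's inequality and a second moment. We keep the tensor representation and the second moment from that proof, and dispense with the steps between them.

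A shorter route is available from the kernel bound of Bartlett and Mendelson~\cite[Lemma~22]{BM02}, and it is the simplest earlier method we know. One places each coefficient tensor in a Frobenius ball by the triangle inequality, removes the supremum by Cauchy--Schwarz, and reaches the second moment by Jensen's inequality. This route also yields the bound of Theorem~\ref{thm:main}, so the absence of the dimension should not be regarded as a new phenomenon. Related bounds are stated by Bai and Lee~\cite[Appendix~D.2.1]{BL20} for higher-order expansions of wide networks, and by Zhu et al.~\cite[Theorem~6]{ZLCC22} for sums of products of linear forms. Vardi, Shamir and Srebro~\cite[Theorem~5]{VSS22} use Cauchy--Schwarz and a second moment for networks with power activations.

Kakade, Sridharan and Tewari~\cite{KST08} bound the complexity of linear classes by convex duality. The Euclidean case of the Fenchel--Young inequality behind their approach is $2\langle\mathbf a,\mathbf b\rangle\le\|\mathbf a\|^2+\|\mathbf b\|^2$.

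Our proof is closest to this last idea. We apply that classical inequality directly to each rank-one term, before any supremum or expectation is taken. It then does the work of all three inequalities in the kernel route. The saving over that already short route is modest; the saving over~\cite{YG15} includes all of the random tensor theory.

\section{Tensors and polynomials}

We use the notation of~\cite{YG15}. For $\mathbf u_1,\dots,\mathbf u_p\in\reals^d$, the tensor $\mathbf u_1\bullet\cdots\bullet\mathbf u_p$ is the vector in $\reals^{d^p}$ with entries $(\mathbf u_1)_{i_1}\cdots(\mathbf u_p)_{i_p}$. We write $\x^{(p)}$ when all $p$ factors equal $\x$. All inner products and norms are Euclidean. Multiplying out the right-hand side shows that
\begin{equation}
\label{eqn:product}
\langle\mathbf u_1\bullet\cdots\bullet\mathbf u_p,\ \mathbf v_1\bullet\cdots\bullet\mathbf v_p\rangle=\prod_{j=1}^p\langle\mathbf u_j,\mathbf v_j\rangle .
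\end{equation}
No other property of tensors is needed. We allow $p=0$, with empty products and zeroth powers equal to $1$.

\section{Tensor Machines}

Fix integers $d,q,r\ge1$ and reals $B,B_0\ge0$. A Tensor Machine of degree $q$ and rank $r$ is a function
\begin{equation}
\label{eqn:tm}
f(\x)=\omega^0+\langle\bm\omega^1,\x\rangle+\sum_{p=2}^q\sum_{l=1}^r\prod_{j=1}^p\langle\bm\omega^{p,l}_j,\x\rangle .
\end{equation}
By~\eqref{eqn:product}, its part of degree $p\ge2$ is $\langle\mathbf T_p,\x^{(p)}\rangle$ with $\mathbf T_p=\sum_l\bm\omega^{p,l}_1\bullet\cdots\bullet\bm\omega^{p,l}_p$, so this agrees with the definition in~\cite{YG15}. Let $\F$ consist of the functions~\eqref{eqn:tm} with
\[
|\omega^0|\le B_0,\qquad\|\bm\omega^1\|\le B,\qquad\|\bm\omega^{p,l}_j\|\le B\quad\text{for all }p,l,j .
\]

The first constraint does not appear in~\cite{YG15}, where the proof counts the complexity of the constant term as zero. That is correct for a fixed intercept, but not for a free one (Proposition~\ref{prop:sharp}).

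\section{Generalization Error}

Throughout, $\x_1,\dots,\x_n$ are independent copies of a random vector $\x$ with $\|\x\|\le B_\x$ almost surely. The signs $\sigma_1,\dots,\sigma_n$ are uniform on $\{-1,1\}$, independent of each other and of the data. We normalize the complexity as in~\cite{YG15}.

\begin{definition}[Rademacher complexity]
For a class $\mathcal G$ of real functions on $\reals^d$, put
\[
\R_n(\mathcal G)=\frac1n\,\E\sup_{f\in\mathcal G}\sum_{i=1}^n\sigma_if(\x_i).
\]
\end{definition}

Adding the same constant $b$ to every function changes the supremum by $b\sum_i\sigma_i$, which has mean zero. Any fixed intercept is therefore covered by the case $B_0=0$.

\begin{theorem}
\label{thm:main}
Let $M=B_0+BB_\x+r\sum_{p=2}^q(BB_\x)^p$. Then
\[
\R_n(\F)\le\frac{M}{\sqrt n}.
\]
In particular, $\R_n(\F)$ is at most~\eqref{eqn:yg} with $c=\max(1,B_0)$. For a fixed intercept, one may take $c=1$.
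\end{theorem}

The proof bounds the correlation of each term of~\eqref{eqn:tm} with the signs by a quadratic polynomial that does not involve the factors. It is given in full in Appendix~\ref{app:main}.

The next result plays no part in that proof. It shows that the intercept has to be constrained, and that $M$ has the right dependence on every parameter.

\begin{proposition}
\label{prop:sharp}
\emph{(a)} If $\omega^0$ ranges over an unbounded set, the class has infinite Rademacher complexity for every $n$ and every distribution of $\x$.

\emph{(b)} If $\x$ is almost surely a fixed vector of norm $B_\x$, then $\R_n(\F)\ge M/\sqrt{3n}$.
\end{proposition}

In standard learning problems a bound on the intercept comes for free. The nonconstant part of~\eqref{eqn:tm} has absolute value at most $M_0=BB_\x+r\sum_{p=2}^q(BB_\x)^p$. For the squared loss with $|y|\le Y$, the optimal intercept is the mean residual, so every empirical risk minimizer lies in $\F$ with $B_0=M_0+Y$. For the ramp loss $\min\{1,\max\{0,1-yf(\x)\}\}$ with $y=\pm1$, clipping the intercept to $[-M_0-1,M_0+1]$ changes no loss value, so $B_0=M_0+1$ suffices.

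\begin{thebibliography}{9}

\bibitem{BL20}
Y.~Bai and J.~D. Lee.
Beyond linearization: On quadratic and higher-order approximation of wide neural networks.
arXiv:1910.01619, 2019.

\bibitem{BM02}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: Risk bounds and structural results.
\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem{KST08}
S.~M. Kakade, K.~Sridharan, and A.~Tewari.
On the complexity of linear prediction: Risk bounds, margin bounds, and regularization.
In \emph{Advances in Neural Information Processing Systems 21}, pages 793--800, 2008.

\bibitem{NDT15}
N.~H. Nguyen, P.~Drineas, and T.~D. Tran.
Tensor sparsification via a bound on the spectral norm of random tensors.
\emph{Information and Inference}, 4(3):195--229, 2015.

\bibitem{VSS22}
G.~Vardi, O.~Shamir, and N.~Srebro.
The sample complexity of one-hidden-layer neural networks.
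arXiv:2202.06233, 2022.

\bibitem{YG15}
J.~Yang and A.~Gittens.
Tensor machines for learning target-specific polynomial features.
arXiv:1504.01697, 2015.

\bibitem{ZLCC22}
Z.~Zhu, F.~Latorre, G.~G. Chrysos, and V.~Cevher.
Controlling the complexity and Lipschitz constant improves polynomial nets.
arXiv:2202.05068, 2022.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We deduce Theorem~\ref{thm:main} from a deterministic inequality for one rank-one term.

\begin{theorem}
\label{thm:square}
Let $p\ge0$, and let $\mathbf u_1,\dots,\mathbf u_p$ lie in the unit ball of $\reals^d$. For all $\z_1,\dots,\z_n\in\reals^d$ and $a_1,\dots,a_n\in\reals$,
\[
\sum_{i=1}^na_i\prod_{j=1}^p\langle\mathbf u_j,\z_i\rangle\le\frac{1+Q_p}{2},
\qquad\text{where}\quad
Q_p=\sum_{i,k=1}^na_ia_k\langle\z_i,\z_k\rangle^p .
\]
The same bound holds for the negative of the left-hand side.
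\end{theorem}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $t=BB_\x$. Write each input as $\x_i=B_\x\z_i$ and each factor in~\eqref{eqn:tm} as $B\mathbf u$, with $\z_i$ and $\mathbf u$ in the unit ball. Applying Theorem~\ref{thm:square} with $a_i=\sigma_i/\sqrt n$ to each term of~\eqref{eqn:tm} gives, for every $f\in\F$,
\[
\frac1{\sqrt n}\sum_{i=1}^n\sigma_if(\x_i)\le B_0\,\frac{1+Q_0}2+t\,\frac{1+Q_1}2+r\sum_{p=2}^qt^p\,\frac{1+Q_p}2 .
\]
The right-hand side does not depend on $f$. Since $\E\,\sigma_i\sigma_k=0$ for $i\ne k$, we have $\E\,Q_p=\frac1n\sum_i\E\|\z_i\|^{2p}\le1$. Hence $\sqrt n\,\R_n(\F)\le M$.

For the comparison with~\eqref{eqn:yg}, let $c=\max(1,B_0)$. Then $M\le cr\sum_{p=0}^qt^p\le cr(1+8t)^q$, and $q^2(\sqrt{qd\ln d}+\sqrt d)\ge1$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:square}]
For either sign, expanding with~\eqref{eqn:product} gives
\[
0\le\Big\|\mathbf u_1\bullet\cdots\bullet\mathbf u_p\pm\sum_{i=1}^na_i\z_i^{(p)}\Big\|^2
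=\prod_{j=1}^p\|\mathbf u_j\|^2\pm2\sum_{i=1}^na_i\prod_{j=1}^p\langle\mathbf u_j,\z_i\rangle+Q_p ,
\]
and the first product is at most $1$.
\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Let $s=\sum_i\sigma_i$.

(a) Setting all factors to zero shows that the class contains every allowed constant. If $b$ is one of them, the supremum is always at least $bs\ge-n|b|$. It equals $+\infty$ on at least one of the events $s=n$ and $s=-n$, each of which has probability $2^{-n}$.

(b) Write $\x=B_\x\mathbf e$ with $\|\mathbf e\|=1$. Taking $\omega^0=B_0$ and every factor equal to $B\mathbf e$ gives $f(\x)=M$. Negating $\omega^0$ and one factor in each other term gives $f(\x)=-M$. Thus $\R_n(\F)\ge M\,\E|s|/n$. Since $\E s^4=3n^2-2n$, H\"older's inequality gives
\[
n=\E s^2\le(\E|s|)^{2/3}(\E s^4)^{1/3}\le(\E|s|)^{2/3}(3n^2)^{1/3},
\]
so $\E|s|\ge\sqrt{n/3}$.
\qed
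\end{proof}

\end{document}
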